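# Stable Invertibility and the Optimal Error Rate of Linear Systems with Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time linear system is left $s$-sparse invertible if its zero-state response determines every input with at most $s$ nonzero entries at each time, on supports that may change arbitrarily. Poe, Mallada and Vidal characterized this property and showed that it allows recovery from exact data with finite delay. We strengthen their theorem by determining how errors propagate. We define a number $\rho_s$ from the invariant zeros of all periodic support patterns. For every left $s$-sparse invertible system and every $r>\rho_s$, we construct a recursive inverse with the least possible delay in which a disturbance contributes $O(r^k)$ to the error $k$ steps later. For minimal realizations, no inverse achieves a rate below $\rho_s$, even with access to the entire output. A minimal system therefore has a stable inverse if and only if it is left $s$-sparse invertible and $\rho_s<1$. The main step shows that the sparse zero dynamics, a family of partially defined linear maps, grows at the same rate as a finite set of ordinary matrices. Examples show that neither the classical zeros nor the zeros of constant supports decide stability.

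## I. Introduction

Recovering the input of a dynamical system from its output is a basic task in deconvolution, fault detection and coding. The output must determine the input, and errors in the data must not accumulate. The second requirement does not follow from the first. An inverse uses its earlier estimates to remove the effect of the state, so one corrupted sample can affect all later estimates. Massey and Sain studied this catastrophic error propagation for linear sequential circuits [3].

For unrestricted inputs, both requirements are well understood. Uniqueness is decided by rank conditions [2]. Stability is decided by whether the invariant zeros lie inside the unit disk [4], a condition that also governs unknown input observers [5], [6]. There is a corresponding theory for systems with known periodic coefficients [7].

Sparsity makes recovery possible for many systems that fail the classical tests; see the finite-horizon results in [8] and the survey [9]. For an infinite horizon, Poe, Mallada and Vidal [1] gave necessary and sufficient conditions for uniqueness and proved that a finite delay always suffices. Their theorem concerns exact data and a known initial state. They leave the sparse counterpart of strong detectability and unknown input observers as a question [1, Sec. V-D].

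The difficulty is that an estimation error may change its support at every step, and the supports that keep it hidden depend on the current error. Its evolution is thus governed by linear maps that are defined only on subspaces. The Berger–Wang formula [10] expresses the growth of matrix products through periodic products. It has been extended to switching on a given finite graph [11]–[13] and to weighted systems [14]. Partial maps, however, can visit infinitely many subspaces, so no finite graph is given in advance.

This paper keeps the hypothesis and the delay of the theorem in [1], and replaces its conclusion by an error bound with the optimal exponential rate. We make four contributions.

1. For every left $s$-sparse invertible system, we prove that finitely many subspaces carry the fastest growth of the sparse zero dynamics. We deduce that the growth rate is the number $\rho_s$ given by the periodic invariant zeros.
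2. For the same systems, we construct a recursive inverse with the inherent delay and any rate $r>\rho_s$. Its error bound covers measurement noise, process noise and an unknown initial state.
3. For minimal realizations, we show that no smaller rate is possible. This gives geometric, finite-horizon and spectral characterizations of stable invertibility.
4. We show that the possible values of $\rho_s$ are exactly the joint spectral radii of finite sets of matrices. For invertible systems with rational data, $\rho_s$ is computable to any accuracy.

## II. Preliminaries

We fix notation in Section II-A, recall the invertibility theorem of [1] in Section II-B, and state the facts we need about matrix products in Section II-C.

### A. Notation

We largely follow [1]. Let $\Delta_s$ be the family of sets of at most $s$ input coordinates, and let $\langle\Delta_s\rangle\subseteq\mathbb R^m$ be the set of vectors supported on such a set. A sequence is *$s$-sparse* if all its terms lie in $\langle\Delta_s\rangle$. The $2s$-sparse sequences are exactly the differences of two $s$-sparse sequences.

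We write $[u]_k^N$ for the stacked vector $(u_k,\dots,u_{k+N-1})$. Norms $\|\cdot\|$ are Euclidean or induced by Euclidean norms. The letter $c$ denotes positive constants that may change from line to line.

### B. Linear Systems with Sparse Inputs

Fix $s\ge1$ and a real system $\Sigma=(A,B,C,D)$ with $n\ge1$ states and $m$ inputs. With process noise $w$ and measurement noise $e$, it evolves by

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+e_k. \tag{1}$$

The matrices $\mathcal O_N,\Gamma_N,\mathcal C_N$ are defined by the noiseless identities

$$[y]_k^N=\mathcal O_Nx_k+\Gamma_N[u]_k^N,\qquad x_{k+N}=A^Nx_k+\mathcal C_N[u]_k^N .$$

For a pattern $S=(S_0,\dots,S_{N-1})\in\Delta_{2s}^N$, the matrices $\Gamma_S$ and $\mathcal C_S$ retain the columns $S_i$ of the $i$th block. We regard them as acting on input strings supported in $S$, and put $|S|=\sum_i|S_i|$.

The noiseless output from $x_0=0$ is denoted $\gamma_0(u)$. The system is *left $s$-sparse invertible* if $\gamma_0$ is injective on $s$-sparse sequences. It is *minimal* if it is controllable and observable in the usual sense.

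**Definition 1 (Silent Trajectory).** A *trajectory* is a pair $(x,v)$ with $v$ $2s$-sparse and $x_{k+1}=Ax_k+Bv_k$. It is *silent for $N$ steps* if $Cx_k+Dv_k=0$ for $0\le k<N$, and *silent* if this holds for all $k$.

The initial states of silent trajectories form the weakly unobservable set $\mathcal V(2s)$ of [1]. We restate the geometric and rank conditions of that paper in terms of trajectories, and include a short proof for completeness.

**Theorem 1 (Left Sparse Invertibility, [1, Props. 3 and 4]).** The following are equivalent:

1. $\Sigma$ is left $s$-sparse invertible.
2. Every silent trajectory with $x_0=0$ has $v_0=0$.
3. For some $d$, every trajectory with $x_0=0$ that is silent for $d+1$ steps has $v_0=0$.

*Proof.* For $(1\Leftrightarrow2)$, subtract two inputs with the same response and shift to the first time at which they differ. The implication $(3\Rightarrow2)$ is immediate.

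Suppose (3) fails. Call a pattern $S$ bad if $\ker\Gamma_S$ contains a string with $v_0\ne0$. Bad patterns of every length exist, and their nonempty prefixes are bad. By König's lemma, some infinite support sequence has only bad prefixes.

For $N\ge i$, project the kernel associated with its prefix of length $N$ onto the first $i$ inputs. These subspaces decrease with $N$, so they stabilize at a subspace $Z_i$. We have $Z_1\ne0$. Taking $N$ large shows that each element of $Z_i$ extends to an element of $Z_{i+1}$. Repeated extension gives a trajectory that violates (2). ∎

The least $d$ in (3) is the *inherent delay* $d_s$. Exact recovery of all $s$-sparse inputs with a smaller delay is impossible.

### C. Joint Spectral Radius

For a nonempty bounded set $\mathcal M$ of linear maps on a finite-dimensional real space $X$, let

$$\operatorname{jsr}(\mathcal M)=\lim_{k\to\infty}\ \sup_{M_i\in\mathcal M}\|M_k\cdots M_1\|^{1/k}.$$

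We use four standard results, all presented in [15].

- **(J1)** If $\lambda>\operatorname{jsr}(\mathcal M)$, there is a norm on $X$ in which every $M\in\mathcal M$ has operator norm at most $\lambda$ [16].
- **(J2)** For a chain $0=X_0\subset\dots\subset X_h=X$ of common invariant subspaces, $\operatorname{jsr}(\mathcal M)$ is the largest joint spectral radius of the sets induced on the quotients $X_i/X_{i-1}$.
- **(J3)** If $\mathcal M$ is compact, has no nontrivial common invariant subspace, and has joint spectral radius $\lambda>0$, then some norm satisfies $\max_{M\in\mathcal M}|M\xi|=\lambda|\xi|$ for all $\xi$ [17].
- **(J4)** $\operatorname{jsr}(\mathcal M)$ is the supremum of $|z|^{1/k}$ over all $k\ge1$ and all eigenvalues $z$ of products of length $k$ [10].

**Lemma 1.** Suppose that $0\in\mathcal M$, that for each $\varepsilon>0$ only finitely many members of $\mathcal M$ have norm above $\varepsilon$, and that $\operatorname{jsr}(\mathcal M)\ge1$. Then there are $\xi\in X$ and a sequence $M_1,M_2,\dots$ from a *finite* subset of $\mathcal M$ such that $\inf_i\|M_i\cdots M_1\xi\|>0$.

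*Proof.* The set $\mathcal M$ is compact. Take a maximal chain of common invariant subspaces. By (J2), one quotient has joint spectral radius $\lambda\ge1$, and (J3) applies to it. Write bars for induced maps and classes in this quotient.

Starting from $\bar\xi\ne0$, choose maps successively so that $|\bar M_i\cdots\bar M_1\bar\xi|=\lambda^i|\bar\xi|$. Each $\bar M_i$ has operator norm at least $1$. Hence the norms $\|M_i\|$ are bounded away from zero, and only finitely many distinct maps occur. Any representative $\xi$ of $\bar\xi$ has the required property, because the quotient map is bounded. ∎

## III. Stable Invertibility with Sparse Inputs

An *estimator* is any map from output sequences $y$ to sequences $\hat u$. It need not be causal or continuous. It is *exact* if it returns $u$ on $\gamma_0(u)$ for every $s$-sparse $u$.

For $S\in\Delta_{2s}^\tau$, we use the periodic Rosenbrock matrix of [1],

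$$R_S(z)=\begin{bmatrix}A^\tau-zI&\mathcal C_S\\ \mathcal O_\tau&\Gamma_S\end{bmatrix}.$$

**Definition 2 (Periodic Zeros).** A number $z\in\mathbb C$ is a *zero of period $\tau$* if $\operatorname{rank}R_S(z)<n+|S|$ for some $S\in\Delta_{2s}^\tau$. Let

$$\rho_s=\sup\{|z|^{1/\tau}:\ \tau\ge1,\ z\text{ is a zero of period }\tau\},$$

with $\rho_s=0$ if there are no such zeros.

**Definition 3 (Silent Gain).** For a left $s$-sparse invertible system and $N\ge1$, let $\beta_N$ be the supremum of $\|x_N\|$ over all trajectories with $\|x_0\|\le1$ that are silent for $N+d_s$ steps.

**Theorem 2 (Optimal Error Rate).** Let $\Sigma$ be left $s$-sparse invertible, and put $d=d_s$.

1. We have $\rho_s=\lim_N\beta_N^{1/N}=\inf_N\beta_N^{1/N}<\infty$. Moreover, $\rho_s=\operatorname{jsr}(\mathcal M_N)$ for all large $N$, where $\mathcal M_N$ is the finite set of matrices constructed in Section III-A.

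2. For every $r>\rho_s$ there is a recursive estimator that computes $\hat u_k$ and $\hat x_{k+1}$ from a guess $\hat x_0$ and $y_0,\dots,y_{k+d}$, and satisfies
$$\|\hat u_k-u_k\|+\|\hat x_{k+1}-x_{k+1}\|\le c\Big(r^k\|\hat x_0-x_0\|+\sum_{i=0}^{k+d}r^{k-i}\big(\|w_i\|+\|e_i\|\big)\Big) \tag{2}$$
along every solution of (1) with $s$-sparse $u$. The constant depends only on $\Sigma$, $s$ and $r$.

3. Suppose also that $\Sigma$ is minimal and $\rho_s>0$. Then there are an $s$-sparse $u$ and an arbitrarily small, finitely supported $e$ such that every exact estimator, applied to $\gamma_0(u)+e$, has
$$\limsup_{k\to\infty}\rho_s^{-k}\|\hat u_k-u_k\|>0 .$$

With no noise and $\hat x_0=x_0=0$, the bound (2) reduces to the finite-delay recovery of Theorem 1. The threshold $\rho_s=1$ gives the following characterization.

**Theorem 3 (Stable Left Sparse Invertibility).** Let $\Sigma$ be minimal, and let the inputs be $s$-sparse. The following are equivalent:

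1. Some exact estimator has $\hat u_k-u_k\to0$ whenever $x_0=0$, $w=0$ and $e$ has finite support.
2. Some estimator has a uniformly bounded error over all solutions of (1) with $x_0=0$ and $\|w_k\|,\|e_k\|\le1$ for all $k$.
3. $\Sigma$ is left $s$-sparse invertible, and a recursive estimator with delay $d_s$ satisfies (2) for some $r<1$.
4. $\Sigma$ is left $s$-sparse invertible, and every silent trajectory has $x_k\to0$.
5. $\Sigma$ is left $s$-sparse invertible, and $\beta_N<1$ for some $N$.
6. $\Sigma$ is left $s$-sparse invertible, and $\rho_s<1$.

Conditions (4), (5) and (6) are geometric, finite-horizon and spectral, respectively. Condition (1) depends only on $\gamma_0$, so for a nonminimal system it can be tested on a minimal realization.

Until the proof of Theorem 3, we assume that $\Sigma$ is left $s$-sparse invertible and write $d=d_s$.

### A. Geometric Characterization

We first describe silent trajectories by finitely many partial maps. A *letter* is a pattern $a\in\Delta_{2s}^{d+1}$. Define the subspace

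$$\mathcal D_a=\{x:\ \mathcal O_{d+1}x\in\operatorname{im}\Gamma_a\}.$$

From $x\in\mathcal D_a$, some input string supported in $a$ keeps the output at zero for $d+1$ steps. Two such strings differ by an element of $\ker\Gamma_a$, so they have the same first input by Theorem 1. This input is a linear function $K_ax$ of $x$. Put

$$F_a=A+BK_a:\ \mathcal D_a\to\mathbb R^n .$$

Since $Cx+DK_ax=0$, every infinite orbit $x_{k+1}=F_{a_k}x_k$ is a silent trajectory with $v_k=K_{a_k}x_k$. Consecutive letters need not be compatible in any way.

For a word $\omega=a_0\cdots a_{N-1}$, let $F_\omega=F_{a_{N-1}}\circ\dots\circ F_{a_0}$, defined on the subspace $\mathcal D_\omega$ where the composition makes sense. Its norm $\|F_\omega\|$ is taken on $\mathcal D_\omega$, and is zero if $\mathcal D_\omega=0$. Its range is $W_\omega=F_\omega\mathcal D_\omega$. The *rank* of $\omega$ is $\dim W_\omega$.

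**Lemma 2.** For every $N\ge1$, $\beta_N=\max_{|\omega|=N}\|F_\omega\|$.

*Proof.* Suppose a trajectory with supports $S_0,S_1,\dots$ is silent for $N+d$ steps. For $k<N$, put $a_k=(S_k,\dots,S_{k+d})$. Then $v_k=K_{a_k}x_k$ and $x_{k+1}=F_{a_k}x_k$.

Conversely, let $x_0\in\mathcal D_\omega$ with $\omega=a_0\cdots a_{N-1}$. Apply $K_{a_k}x_k$ for $k<N-1$, and then a string of $d+1$ inputs witnessing $x_{N-1}\in\mathcal D_{a_{N-1}}$. The trajectory is silent for $N+d$ steps and has $x_N=F_\omega x_0$. ∎

Thus $\beta_N$ is finite and submultiplicative. By Fekete's lemma,

$$\hat\rho:=\lim_N\beta_N^{1/N}=\inf_N\beta_N^{1/N}$$

exists and is finite.

A finite family of partial maps can have infinitely many ranges. An example is the identity on a line together with an irrational rotation of the plane. We therefore truncate.

**Definition 4 (Finite Model).** Let $\mathcal W_N=\{W_\omega:1\le|\omega|\le N\}$. An *edge* is a triple $(W,a,W')$ with $W,W'\in\mathcal W_N$, $W\subseteq\mathcal D_a$ and $F_aW\subseteq W'$.

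Each edge defines a linear map on the external direct sum $\bigoplus_{W\in\mathcal W_N}W$. This map applies $F_a$ to the $W$ component, places the result in the $W'$ component, and sets all other components to zero. Let $\mathcal M_N$ consist of these maps and the zero map.

A product of edge maps vanishes unless the edges form a path. Along a path, its only possibly nonzero block is a restriction of some $F_\omega$. Therefore

$$\operatorname{jsr}(\mathcal M_N)\le\hat\rho\quad\text{for all }N. \tag{3}$$

The next result is the main step of the paper. Factoring long products at factors of equal rank is a familiar device for matrix semigroups [18]. Here we choose the rank according to the growth rate.

**Proposition 1.** For all large $N$, $\operatorname{jsr}(\mathcal M_N)=\hat\rho$. If $\hat\rho>0$, there is a silent trajectory with $\|x_k\|\ge c\,\hat\rho^{\,k}$ for all $k$.

*Proof.* By (3), we may assume $\hat\rho>0$. We will find an infinite path in some $\mathcal W_N$ that carries an orbit with $\|x_k\|\ge c\,\hat\rho^{\,k}$. The same path lies in every larger model, so both claims follow.

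Dividing all $F_a$ by $\hat\rho$ changes no domain, range or edge. We may therefore assume $\hat\rho=1$.

*Step 1: choosing a rank.* The rank of a word is at most the rank of any of its consecutive subwords. Hence the numbers

$$\beta_N^{(j)}=\max\{\|F_\omega\|:\ |\omega|=N,\ \operatorname{rank}\omega\ge j\},$$

with $\max\emptyset=0$, are submultiplicative in $N$. Put $\rho^{(j)}=\lim_N(\beta_N^{(j)})^{1/N}$. Then

$$1=\rho^{(1)}\ge\rho^{(2)}\ge\dots\ge\rho^{(n+1)}=0 .$$

Let $j$ be the largest index with $\rho^{(j)}=1$, and choose $L$ with $\beta_L^{(j+1)}\le1/2$.

Call a word of length $L$ a *block*. A block is an *anchor* if its rank is $j$, and is *light* if its rank exceeds $j$. Light blocks have norm at most $1/2$. Anchors exist, since otherwise $\beta_{kL}^{(j)}\le2^{-k}$ for all $k$.

*Step 2: passing between anchors.* A *link* is a triple $(b,\theta,b')$ in which $b,b'$ are anchors, $\theta$ is a concatenation of $h\ge0$ light blocks, and $W_b\subseteq\mathcal D_{\theta b'}$. The map $F_{\theta b'}$ then sends $W_b$ into $W_{b'}$, with norm at most $\beta_L2^{-h}$.

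As in Definition 4, each link defines a linear map on the finite-dimensional space $X=\bigoplus_{b\text{ anchor}}W_b$. Let $\mathcal L$ consist of these maps and zero. For each $\varepsilon>0$, only finitely many links have maps of norm above $\varepsilon$.

Let $\omega$ be a concatenation of $k$ blocks with $\operatorname{rank}\omega\ge j$. Each of its blocks is light or an anchor. If at least one is an anchor, write

$$\omega=\theta_0\,b_1\,\theta_1\,b_2\cdots b_t\,\theta_t, \tag{4}$$

where the $b_i$ are anchors and $\theta_i$ consists of $h_i\ge0$ light blocks.

We claim that $(b_i,\theta_i,b_{i+1})$ is a link for $1\le i<t$. Let $Z$ be the image of $\mathcal D_\omega$ under the prefix of $\omega$ ending with $b_i$. Then $Z\subseteq W_{b_i}$, and the rest of the word maps $Z$ onto $W_\omega$. Thus

$$j\le\dim Z\le\dim W_{b_i}=j .$$

So $Z=W_{b_i}$. The rest of the word is therefore defined on all of $W_{b_i}$, which proves the claim.

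*Step 3: $\operatorname{jsr}(\mathcal L)\ge1$.* Suppose not. By (J1), there are a norm on $X$ and $\lambda\in(0,1)$ such that every link map has operator norm at most $\lambda$. By equivalence of norms, a link with $h$ light blocks also has norm at most $c2^{-h}$ in this norm.

Choose $h_*\ge1$ such that $c2^{-h}\le(3/4)^{h+1}$ for $h\ge h_*$, and put

$$\kappa=\max\{3/4,\lambda^{1/h_*}\}<1 .$$

Every link with $h$ light blocks then has norm at most $\kappa^{h+1}$. For a word of the form (4), Step 2 gives

$$\|F_\omega\|\le c\,2^{-h_0}\,\beta_L\Big(\prod_{i=1}^{t-1}\kappa^{h_i+1}\Big)2^{-h_t}\le c\,\kappa^{k-1},$$

since $k=t+\sum_{i=0}^th_i$. A word of $k$ light blocks has norm at most $2^{-k}$. Hence $\beta_{kL}^{(j)}\le c\kappa^k$ for all $k$, contradicting $\rho^{(j)}=1$.

*Step 4: a finite list of links suffices.* Apply Lemma 1 to $\mathcal L$. We obtain a vector $\xi$ and a sequence of links, drawn from a finite list, whose successive products keep $\xi$ bounded away from zero. These products are nonzero, so each link ends at the anchor where the next one begins.

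Let $x_0$ be the component of $\xi$ at the first anchor. Reading the words $\theta b'$ of the links letter by letter gives an infinite orbit from $x_0$. Its norm is bounded below at the ends of the links.

Let $N$ bound the lengths of the words $b\theta b'$ in the finite list. For a proper prefix $\pi$ of $\theta b'$, the inclusion $W_b\subseteq\mathcal D_{\theta b'}$ gives $F_\pi W_b=W_{b\pi}\in\mathcal W_N$. These subspaces, followed by $W_{b'}$, form a path of edges. The whole orbit is therefore carried by a path in $\mathcal W_N$.

Finally, each time is within $N$ steps of the end of a link, and one step multiplies the norm by at most $\beta_1$. Hence $\inf_k\|x_k\|>0$. ∎

### B. Spectral Characterization

The finite model allows us to pass from arbitrary supports to periodic ones.

**Proposition 2.** $\rho_s=\hat\rho$.

*Proof.* $(\le)$ Let $(x,U)\ne0$ lie in the complex kernel of $R_S(z)$, where $S$ has length $\tau$. Starting from $x$, apply the strings $U,zU,z^2U,\dots$. The output vanishes and $x_{k\tau}=z^kx$. The real and imaginary parts are silent trajectories.

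If $x=0$, invertibility forces $U=0$, so $x\neq0$. Applying Definition 3 to both parts gives

$$|z|^k\|x\|\le\beta_{k\tau}\|x\|\quad\text{for all }k\ge1 .$$

Thus $|z|^{1/\tau}\le\hat\rho$.

$(\ge)$ Assume $\hat\rho>0$, and choose $N$ with $\operatorname{jsr}(\mathcal M_N)=\hat\rho$. By (J4), there are products of $\tau$ edge maps with eigenvalues $z\neq0$ for which $|z|^{1/\tau}$ is arbitrarily close to $\hat\rho$.

Such a product comes from a closed path, because any other product has square zero. Hence $z$ is an eigenvalue of a restriction $F_\omega:W\to W$, where $\omega=a_0\cdots a_{\tau-1}$.

Take a complex eigenvector $x$, and let $U$ consist of the inputs $K_{a_i}x_i$ along its orbit. Let $S_i$ be the first entry of the letter $a_i$. Then $U$ is supported in $S=(S_0,\dots,S_{\tau-1})$, and $(x,U)\in\ker R_S(z)$. So $z$ is a zero of period $\tau$. ∎

Lemma 2 and Propositions 1 and 2 prove Theorem 2(1).

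### C. An Inverse with the Inherent Delay

We use a moving horizon estimator. Comparing its optimal cost with the cost of the true trajectory is the standard way to analyze such estimators [19], [20]. The following lemma supplies the estimate needed to obtain delay $d$ and every rate above $\rho_s$.

**Lemma 3.** For each $N$ there is $c_0$ with the following property. If $1\le\ell\le N$ and $Y$ stacks the first $\ell+d$ outputs of a trajectory $(x,v)$, then

$$\|x_\ell\|\le\beta_\ell\|x_0\|+c_0\|Y\|,\qquad \|v_{\ell-1}\|\le c_0(\|x_0\|+\|Y\|).$$

*Proof.* Fix a pattern $S\in\Delta_{2s}^{\ell+d}$ supporting the inputs, and let $\Theta=[\mathcal O_{\ell+d}\ \ \Gamma_S]$. Subtract $\Theta^+Y$ from $(x_0,[v]_0^{\ell+d})$, where $\Theta^+$ is the pseudoinverse.

The resulting trajectory $(x',v')$ is supported in $S$ and is silent for $\ell+d$ steps. On this interval, its states and inputs differ from those of $(x,v)$ by at most $c\|Y\|$. By definition, $\|x'_\ell\|\le\beta_\ell\|x'_0\|$. By the proof of Lemma 2, $v'_{\ell-1}=K_aF_\omega x'_0$ for some letter $a$ and some word $\omega$ of length $\ell-1$.

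There are finitely many choices of $\ell$ and $S$, so one constant serves for all of them. ∎

*Proof of Theorem 2(2).* Given $r>\rho_s$, use Theorem 2(1) to choose $N$ with $2\beta_N<r^N$. Take $c_0$ from Lemma 3, and choose $\mu>0$ such that

$$2\beta_N+c_0/\mu\le r^N .$$

At step $k$, put $\ell=\min\{k+1,N\}$ and $t=k+1-\ell$. Choose $\xi\in\mathbb R^n$ and $V\in\langle\Delta_s\rangle^{\ell+d}$ to minimize

$$\|\xi-\hat x_t\|^2+\mu^2\big\|[y]_t^{\ell+d}-\mathcal O_{\ell+d}\,\xi-\Gamma_{\ell+d}V\big\|^2. \tag{5}$$

This is a minimum over finitely many linear least squares problems, so it is attained. Break ties by any fixed rule, and set

$$\hat u_k=V_{\ell-1},\qquad \hat x_{k+1}=A^\ell\xi+\mathcal C_\ell[V]_0^\ell .$$

The last output used is $y_{k+d}$. Only the last $N$ state estimates and the last $N+d$ outputs need to be stored.

Write

$$\varepsilon_k=\|\hat x_k-x_k\|,\qquad \eta_i=\|w_i\|+\|e_i\|,\qquad H_k=\sum_{i=t}^{k+d}\eta_i .$$

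The true pair $(x_t,[u]_t^{\ell+d})$ is feasible in (5), and its output residual $E$ satisfies $\|E\|\le cH_k$. The optimal cost is thus at most $(\varepsilon_t+\mu\|E\|)^2$. At the minimizer, $\|\xi-\hat x_t\|\le\varepsilon_t+\mu\|E\|$, and the output residual has norm at most $\varepsilon_t/\mu+\|E\|$.

Consider the trajectory with initial state $\xi-x_t$ and $2s$-sparse inputs $V-[u]_t^{\ell+d}$. Its initial state has norm at most $2\varepsilon_t+\mu\|E\|$. Its stacked output has norm at most $\varepsilon_t/\mu+2\|E\|$. Its state at time $\ell$ differs from $\hat x_{k+1}-x_{k+1}$ only by process noise terms of norm at most $cH_k$. Lemma 3 gives

$$\varepsilon_{k+1}\le(2\beta_\ell+c_0/\mu)\,\varepsilon_t+cH_k,\qquad \|\hat u_k-u_k\|\le c(\varepsilon_t+H_k). \tag{6}$$

Put $\tilde\varepsilon_k=r^{-k}\varepsilon_k$ and $\tilde\eta_i=r^{-i}\eta_i$. For $k+1\ge N$, the first inequality in (6) implies

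$$\tilde\varepsilon_{k+1}\le\tilde\varepsilon_{k+1-N}+c\sum_{i=k+1-N}^{k+d}\tilde\eta_i .$$

For $k+1<N$, it implies $\tilde\varepsilon_{k+1}\le c(\varepsilon_0+\sum_{i\le k+d}\tilde\eta_i)$.

Iterate the former bound until the index is below $N$, and apply the latter if that index is positive. Each $\tilde\eta_i$ is counted at most $d+2$ times. Therefore

$$\tilde\varepsilon_{k+1}\le c\Big(\varepsilon_0+\sum_{i=0}^{k+d}\tilde\eta_i\Big)\quad\text{for all }k .$$

Together with the second inequality in (6), this proves (2). ∎

The same estimator handles inputs that are only approximately sparse.

**Corollary 1.** Let $\Sigma$ be left $s$-sparse invertible with $\rho_s<1$, and take the estimator above with $\rho_s<r<1$. For every input $u$, every $s$-sparse $u^\circ$ and every $1\le q\le\infty$,

$$\|\hat u-u\|_{\ell^q}\le c\big(\|\hat x_0-x_0\|+\|w\|_{\ell^q}+\|e\|_{\ell^q}+\|u-u^\circ\|_{\ell^q}\big).$$

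*Proof.* Regard $u^\circ$ as the input, adding $B(u-u^\circ)$ to $w$ and $D(u-u^\circ)$ to $e$. Apply Young's convolution inequality to (2), and then the triangle inequality. ∎

### D. Converse Results

To excite a silent trajectory from rest, we need to reach its initial state with sparse inputs, up to an error that disappears in finite time. The following lemma is a variant of the sparse controllability results in [21].

**Lemma 4.** Let $(A,B)$ be controllable and $x\in\mathbb R^n$. Some finite $1$-sparse input string steers $0$ to a state $x'$ with $A^n(x'-x)=0$.

*Proof.* Pass to the quotient $\mathbb R^n/\ker A^n$. The induced pair $(\bar A,\bar B)$ is controllable, and $\bar A$ is invertible. Among the subspaces reachable from zero along a fixed finite $1$-sparse pattern, choose one, $Z$, of largest dimension.

For each column $\bar b$ of $\bar B$ and each $k\ge1$, the subspace $\bar A^kZ+\operatorname{span}\{\bar b\}$ is also of this kind. Maximality gives $\bar b\in\bar A^kZ$. Thus $Z$ contains all the vectors $\bar A^{-k}\bar b$, and these span the quotient by controllability. ∎

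*Proof of Theorem 2(3).* By Propositions 1 and 2, there is a silent trajectory $(x,v)$ with $\|x_k\|\ge c\rho_s^k$. It satisfies

$$\mathcal O_nx_k=-\Gamma_n[v]_k^n .$$

Since $\mathcal O_n$ is injective, $\limsup_k\rho_s^{-k}\|v_k\|>0$.

Use Lemma 4 to steer $0$ to $x'$ with $A^n(x'-x_0)=0$, and then apply $v$. Call the combined $2s$-sparse input $\bar v$. The output $k$ steps after the start of $v$ is $CA^k(x'-x_0)$, which vanishes for $k\ge n$. Hence $e=\gamma_0(\bar v)$ has finite support. Scaling $\bar v$ makes $e$ as small as we wish.

Write $\bar v=u'-u$ with $u,u'$ both $s$-sparse. Then $\gamma_0(u)+e=\gamma_0(u')$. On this output every exact estimator returns $u'$, so its error is $\bar v$. ∎

*Proof of Theorem 3.* Theorem 2(1) gives $(5\Leftrightarrow6)$, and Theorem 2(2) gives $(6\Rightarrow3)$. With $\hat x_0=0$, the bound (2) shows that (3) implies both (1) and (2).

$(4\Leftrightarrow6)$ If $\rho_s<1$, every silent trajectory satisfies $\|x_k\|\le\beta_k\|x_0\|\to0$. If $\rho_s\ge1$, Proposition 1 gives a silent trajectory bounded away from zero.

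$(1\Rightarrow6)$ An exact estimator can exist only if $\Sigma$ is left $s$-sparse invertible. Theorem 2(3) then excludes $\rho_s\ge1$.

$(2\Rightarrow6)$ Two distinct $s$-sparse inputs with equal responses could be scaled to violate any uniform error bound. So $\Sigma$ is left $s$-sparse invertible.

Suppose $\rho_s\ge1$, and take a silent trajectory $(x,v)$ with $\inf_k\|x_k\|>0$. We rescale it in time, as in Perron's classical argument [22]. Define

$$\lambda_0=0,\qquad \lambda_k=\lambda_{k-1}+1/\|x_k\|\quad(k\ge1).$$

The states $\lambda_kx_k$ and inputs $\lambda_kv_k$ solve (1) from rest, with zero output, $e=0$ and $w_k=x_{k+1}/\|x_{k+1}\|$.

Write $\lambda_kv_k=u_k-u'_k$ with $u,u'$ both $s$-sparse. The input $u$ with noise $w$ produces the same output as $u'$ without noise. Condition (2) therefore forces $\lambda_kv_k$ to be bounded. Observability and the boundedness of $w$ then give $\lambda_k\|x_k\|\le K$ for some $K>1$.

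In particular, $\lambda_k$ is bounded. But the same inequality reads $\lambda_k\le K(\lambda_k-\lambda_{k-1})$, so

$$\lambda_k\ge\frac{K}{K-1}\,\lambda_{k-1}\quad(k\ge1).$$

Since $\lambda_1>0$, this is a contradiction. ∎

## IV. Examples

The first two examples use $s=1$ and the filter

$$y_k=u_k-Mu_{k-1},$$

where $M$ is an invertible $m\times m$ matrix. The realization $(A,B,C,D)=(0,M,-I,I)$ is minimal and has $d_1=0$. Its classical zeros are the eigenvalues of $M$. Its silent trajectories are the orbits $x_{k+1}=Mx_k$ that remain $2$-sparse.

### A. Instability Invisible to Constant Supports

Let $m$ be an odd prime, and let $M=\alpha\Pi$, where $\Pi$ is the cyclic shift and $\alpha\ge1$. Then $\beta_N=\alpha^N$, so $\rho_1=\alpha$ and no stable inverse exists.

A zero of period $\tau$ requires a $2$-sparse eigenvector of $\Pi^\tau$. If $m$ does not divide $\tau$, every eigenvector has $m$ nonzero entries. Thus there are no zeros of any period below $m$. In particular, a test restricted to constant supports finds no zero at all.

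### B. Stability Created by Sparsity

Let $m=4$, and let $M$ be $\alpha>0$ times the Hilbert matrix, all of whose minors are nonzero. If $x\ne0$ is $2$-sparse, then $Mx$ has at most one zero entry and is not $2$-sparse. Hence $\beta_2=0$ and $\rho_1=0$.

Sparse inputs can therefore be recovered with zero delay at every rate $r>0$. This holds even when $\alpha$ is so large that all classical zeros lie outside the unit disk.

### C. Every Joint Spectral Radius Occurs

**Proposition 3.** Given real $n\times n$ matrices $M_1,\dots,M_q$, there is a minimal system with $n$ states that is left $n$-sparse invertible with delay zero and has the following property. For $s=n$, its zeros of period $\tau$ are exactly the eigenvalues of the products of $\tau$ of these matrices. Consequently $\rho_n=\operatorname{jsr}\{M_1,\dots,M_q\}$. The system is rational if the matrices are.

*Proof.* Let $P$ be the $2n\times2n$ Vandermonde matrix that evaluates polynomials of degree less than $2n$ at $1,\dots,2n$. Split the input into blocks $u^1,\dots,u^q\in\mathbb R^{2n}$. Write $P^{-1}u^i=(f^i,g^i)$, where $f^i$ holds the $n$ coefficients of lowest degree. Define

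$$x_{k+1}=g^1_k+\sum_iM_if^i_k,\qquad y_k=\Big(x_k-\sum_if^i_k,\ g^1_k,\dots,g^q_k\Big).$$

Here $B$ is surjective and $C$ is injective, so the system is minimal.

If $y_k=0$, each block $u_k^i$ lists the values of a polynomial of degree less than $n$. A nonzero block then has at least $n+1$ nonzero entries. A $2n$-sparse input has at most one such block. Hence $x_{k+1}=M_ix_k$ for some $i$, and every $i$ can be chosen. If $x_k=0$, all blocks vanish, which gives invertibility with delay zero.

The same reasoning applies to complex states and inputs, and identifies the periodic zeros. The formula for $\rho_n$ follows from (J4). ∎

There are finite sets of real matrices with joint spectral radius $1$ in which every product has spectral radius less than $1$ [23]. Proposition 3 turns such a set into a minimal, left sparse invertible system that has all its periodic zeros in the open unit disk, but has no stable inverse. The uniform condition $\rho_s<1$ in Theorem 3 therefore cannot be replaced by a condition on each zero separately.

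## V. Discussion

### A. Computing the Rate

**Corollary 2.** For left $s$-sparse invertible systems with rational data, $\rho_s$ can be computed to any prescribed accuracy. Deciding whether $\rho_s<1$, given such a system and $s$, is Turing equivalent to deciding whether a finite set of rational matrices has joint spectral radius less than $1$.

*Proof.* The delay $d_s$ is found by testing Theorem 1(3) for $d=0,1,\dots$. The maps $F_a$ and the sets $\mathcal M_N$ can then be computed in rational bases.

The algebraic numbers $\beta_N^{1/N}$ are computable upper bounds that converge to $\rho_s$. The eigenvalues of products from the sets $\mathcal M_N$ give computable lower bounds with supremum $\rho_s$. This proves the first claim.

Given an oracle for the matrix problem, test for $N=1,2,\dots$ whether $\beta_N<1$ and whether $\operatorname{jsr}(\mathcal M_N)\ge1$. By Theorem 2(1), one of the tests eventually succeeds and gives the correct answer. The reverse reduction is Proposition 3. ∎

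### B. Cost of the Inverse

Our results determine the optimal exponential rate, but not the best constant in (2). We give no bounds on $d_s$, on the window length, or on the size of the first finite model that attains $\rho_s$. Solving (5) involves a search over supports, so we also make no claim of computational efficiency. It would be useful to know when a convex relaxation of (5) achieves the same rate.

### C. Unknown Input Observers

The bound (2) includes the state error and does not require minimality. Every left $s$-sparse invertible system with $\rho_s<1$ therefore has an exponentially convergent unknown input observer with delay $d_s$. By Propositions 1 and 2, the condition $\rho_s<1$ holds exactly when all silent trajectories decay, which is the sparse analogue of strong detectability. This addresses the question in [1, Sec. V-D] for left sparse invertible systems. We have not treated state observers for systems whose inputs cannot be recovered.

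## VI. Conclusions

Every left $s$-sparse invertible system has a recursive inverse with the inherent delay in which errors propagate at any prescribed rate above $\rho_s$. For minimal realizations this threshold is optimal among all exact estimators, and a stable inverse exists exactly when $\rho_s<1$. Although supports may change arbitrarily, the threshold is determined by periodic supports and is attained on finitely many subspaces. The classical minimum phase criterion thus extends to sparse inputs once the zeros of all periods are taken into account.
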